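# The Exact Cost of Passing a Goodness-of-Fit Test for Black-Box Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness-of-fit test evaluates a probabilistic classifier by asking whether $n$ holdout labels could have been drawn from its predictions. We study what such a test can establish when the classifier's developer knows the test and has $N$ training observations. With $M$ classes, the largest expected log e-value that a test can force against every training algorithm is exactly
$$\frac{n\log M}{\lfloor N/(n-1)\rfloor+1},$$
for all $n\ge2$, $N\ge0$ and $M\ge2$. An explicit algorithm attains this value by converting the test into a sequence of label updates. Consequently, any level-$\alpha$ test can be passed with probability $1-\alpha-\varepsilon$ under every data distribution, learnable or not, from $n^2\log M/(2\varepsilon^2)$ observations. This order is optimal. The exact lower bound rests on distributions under which a classifier cannot use its training observations without revealing them. We also show that the rank-sum rejection radius of Chen and Lei can be made small at a cost only linear in $n$, whereas another test of the same tolerant hypothesis has quadratic cost.

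## 1 Introduction

A probabilistic classifier estimates the conditional distribution of a label given features. Let $X\sim P_X$ take values in a space $\mathcal X$, and let $Y$ take values in a set $\mathcal L$ of $M$ labels, with conditional distribution $\eta(\cdot\mid X)$. A training algorithm turns $N$ observations into an estimate $\hat\eta$. An evaluator then examines $\hat\eta$ on $n$ new observations.

Accuracy does not tell the evaluator whether $\hat\eta$ is close to $\eta$. This has led to goodness-of-fit (GoF) tests for classifiers (Zhang et al., 2023; Javanmard and Mehrabi, 2024; Chen and Lei, 2026). Chen and Lei draw synthetic labels from $\hat\eta$ and train a *distinguisher* on the holdout data to separate them from real labels. They report a lower confidence bound $\delta_{\min}$ for the separation between the two distributions, and suggest using it to compare classifiers and to decide whether a classifier is adequate.

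These uses treat passing the test as evidence in favor of the classifier. Every test is weak against some alternatives, but one may hope that it exposes a poor classifier whenever the data have the structure it was designed to find. We therefore ask a stronger question.

> Given a test, is there one training algorithm whose output passes it under **every** data distribution? If so, how many observations does the algorithm need?

An example suggests that many are needed. Let $X$ be uniform on $d$ points, each with a fixed but arbitrary binary label. If $N\ll d$, most labels are unseen. A classifier that guesses them confidently is visibly wrong. A classifier that predicts $1/2$ is refuted once $n\gg\sqrt d$, because repeated holdout features always have equal labels. So $N$ should be at least of order $n^2$. A general test can look for much more complicated patterns, and its distinguishers need not belong to a class of bounded complexity.

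We solve this problem exactly when evidence is measured by expected log e-values (Theorem 1). For rejection probabilities, we obtain the optimal order at each fixed level and the sharp threshold at small levels (Theorem 2). For instance, with two classes and $N=10^8$, any level-$0.05$ test on $1000$ holdout points can be passed with probability at least $0.92$ under every distribution. This includes distributions with deterministic labels for which no algorithm predicts appreciably better than chance.

The training procedure is simple. It can start from any classifier, and its cost falls in proportion to that classifier's excess log loss. For tests that read only the predictions at the holdout features, it can be implemented with polynomially many runs of the test. It uses each observation at most once, so one might expect to improve it by reusing data. The main technical result is that no improvement is possible.

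### Related Work

**Testing forecasters.** A sequential forecaster who knows nothing about the data can be calibrated (Foster and Vohra, 1998), and can pass any finite-horizon test that accepts the truth (Sandroni, 2003; see also Vovk and Shafer, 2005). Restricting the admissible forecasts can prevent this (Pomatto, 2021). A classifier is a restricted forecast: it is frozen during evaluation and asserts that the labels are conditionally independent. Our results determine how much training data restores Sandroni's conclusion.

**Outcome indistinguishability.** Improving a predictor whenever an audit fails is the basis of multicalibration (Hébert-Johnson et al., 2018) and outcome indistinguishability (Dwork et al., 2021). The latter work also considers multi-sample distinguishers, and points out that an indistinguishable predictor can be wrong. Sample complexity for single-observation distinguishers is studied by Hu et al. (2022) and Dwork et al. (2023). The construction of Dwork et al. (2023, Theorem 5.9) takes order $\log M/\varepsilon^2$ updates at advantage $\varepsilon$. A hybrid argument (Yao, 1982; Kothari and Livni, 2018) replaces $\varepsilon$ by $\varepsilon/n$, so with fresh data for each update this route gives a cost at least cubic in $n$. Our update is a hybrid argument applied to the logarithm of a conditional expectation.

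**Conditioning arguments.** Conditioning on observations reduces dependence among the remaining ones (Raghavendra and Tan, 2012). An error of order $\sqrt{n^2\log M/N}$ appears for this reason in the de Finetti theorem of Brandão and Harrow (2013, Theorem 2). Our upper bound is a constructive, prior-free counterpart of their entropy argument.

**Tools for lower bounds.** That accurate outputs can reveal their training data is a theme of work on adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015) and memorization (Brown et al., 2021). Our exact lower bound combines this idea with secret sharing (Shamir, 1979; Ito et al., 1987), approximate membership tests (Bloom, 1970), and Fourier decoding of the long code (Håstad, 2001). Our other lower bounds draw on detection below the learning threshold in linear models (Kong and Valiant, 2018), inference from repeated features (Lee and Barber, 2021), and the key distribution scheme of Blom (1984).

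## 2 Training Procedure

### 2.1 Tests and evidence

Write $P=P_X\times\eta$, and write $P_q=P_X\times q$ for a classifier $q$. The holdout sample is $Z=(X_i,Y_i)_{i=1}^n\sim P^n$, where $n\ge2$. Logarithms are natural.

A *test* is a function $\phi(q;z)\in[0,1]$ giving the probability of rejecting $q$ on data $z$. It has level $\alpha$ if
$$\mathbb E_{P_q^n}\,\phi(q;Z)\le\alpha\qquad\text{for all }P_X\text{ and }q.$$
Tests of a tolerant null hypothesis satisfy this condition too. An *e-statistic* is a function $e(q;z)$, bounded above and bounded away from zero, such that $\mathbb E_{P_q^n}\,e(q;Z)\le1$ for all $P_X$ and $q$. Its expected logarithm is a standard measure of evidence against the null (Grünwald et al., 2024).

Tests and e-statistics may inspect the whole function $q$, but they are not given the training sample. We assume that they are jointly measurable when $q$ ranges over a measurably parametrized family.

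A *learner* $A$ is a randomized map from $N$ independent observations from $P$ to a classifier $\hat\eta$. It may depend on the test but not on $P$. Its data are independent of $Z$. Define
$$V^*=\sup_{\mathcal X,\,e}\ \inf_A\ \sup_P\ \mathbb E\log e(\hat\eta;Z),
\qquad
\beta^*=\sup_{\mathcal X,\,\phi}\ \inf_A\ \sup_P\ \mathbb E\,\phi(\hat\eta;Z),$$
where $e$ ranges over e-statistics and $\phi$ over level-$\alpha$ tests. The expectations include the training data and the learner's randomness. If $\beta^*$ is close to $\alpha$, then every test has a learner that passes it, under all distributions, about as often as the truth is guaranteed to.

### 2.2 Turning a test into an update

Let $e$ be any function bounded above and away from zero. For $0\le j\le n$, average out the last $n-j$ labels using $q$:
$$e_j(q;x_{1:n},y_{1:j})=\sum_{y_{j+1},\dots,y_n}e\big(q;(x_i,y_i)_{i=1}^n\big)\prod_{i>j}q(y_i\mid x_i).$$
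Thus $e_n=e$, and $e_0$ is the null expectation of $e$ given the features.

Choose $J$ uniformly from $[n]=\{1,\dots,n\}$, and place $n-1$ fresh training observations $(X_i,Y_i)$ in the positions $i\ne J$. Position $J$ is left open for the point to be predicted. Define
$$q^+(y\mid x)=q(y\mid x)\,
\frac{e_J\big(q;(X_{<J},x,X_{>J}),(Y_{<J},y)\big)}{e_{J-1}\big(q;(X_{<J},x,X_{>J}),Y_{<J}\big)}.\tag{1}$$
The right side sums to one over $y$, so $q^+$ is a classifier. It shifts probability toward the labels that would count as evidence against $q$.

Let
$$\mathcal R(q)=\mathbb E\,\mathrm{KL}\big(\eta(\cdot\mid X)\,\|\,q(\cdot\mid X)\big),\qquad
\Gamma(q)=\mathbb E_{P^n}\log\frac{e(q;Z)}{e_0(q;X_{1:n})}.$$
The excess log loss $\mathcal R$ is nonnegative. For the uniform classifier it is at most $\log M$.

**Lemma 1.** *If $\mathcal R(q)<\infty$, then $\mathbb E\,\mathcal R(q^+)=\mathcal R(q)-\Gamma(q)/n$.*

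*Proof.* The difference $\mathcal R(q)-\mathcal R(q^+)$ is the mean of $\log\{q^+(Y\mid X)/q(Y\mid X)\}$ over an independent $(X,Y)\sim P$. Put this observation in position $J$. Given $J$, the resulting sample has law $P^n$. The expected difference is therefore
$$\frac1n\sum_{j=1}^n\mathbb E_{P^n}[\log e_j-\log e_{j-1}]=\frac{\Gamma(q)}n.\qquad\square$$

### 2.3 Iterating the update

Throughout the paper, $T=\lfloor N/(n-1)\rfloor$.

**Algorithm 1: Training against a test**

1. Input: $N$ observations, a function $e$, and a starting classifier $q_0$.
2. Form $T$ disjoint blocks of $n-1$ observations.
3. For $t=1,\dots,T$, obtain $q_t$ from $q_{t-1}$ by (1), using block $t$ and a new index $J$.
4. Output a classifier $\hat\eta$ chosen uniformly from $q_0,\dots,q_T$.

The choice in the last step is made once, during training. The evaluator receives a single fixed classifier.

## 3 Theoretical Analysis

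Our main result is that Algorithm 1 is exactly minimax optimal.

**Theorem 1.** *For all $n\ge2$, $N\ge0$ and $M\ge2$,*
$$V^*=\frac{n\log M}{\lfloor N/(n-1)\rfloor+1}.$$
*Algorithm 1 with uniform $q_0$ attains the upper bound. Finite feature spaces and deterministic labels suffice for the lower bound.*

Since $T+1\ge(N+1)/(n-1)$, we have $V^*\le n(n-1)\log M/(N+1)$. The corresponding result for rejection probabilities is as follows.

**Theorem 2.**

*(a) There is a universal $c>0$ such that, for all $n\ge2$, $N\ge1$, $M\ge2$ and $\alpha\in(0,1)$,*
$$c\,\alpha(1-\alpha)\min\Big\{1,\ n\sqrt{\frac{\log M}{N}}\Big\}\ \le\ \beta^*-\alpha\ \le\ n\sqrt{\frac{\log M}{2N}}.$$
*The lower bound holds with standard Gaussian features and a test that draws at most one label from $\hat\eta$ per holdout point.*

*(b) Fix $M$. Let $\alpha\to0$, with $n$ and $N$ varying so that $V^*/\log(1/\alpha)\to\lambda\in[0,\infty]$. If $\lambda>1$, then $\beta^*\to1$. If $\lambda<1$, then $\limsup\beta^*\le\lambda$.*

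When $N/n\to\infty$, the threshold in (b) lies at $N=n(n-1)\log M/\log(1/\alpha)$.

Sections 3.1 and 3.2 give the upper and lower bounds. We then consider the rejection radius, tolerant tests and implementation. Proofs not given here are in Appendix A.

### 3.1 Passing a Test

Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions.

**Proposition 1.** *Fix $R>0$ and put $V=nR/(T+1)$. The following hold for Algorithm 1 under every $P$ with $\mathcal R(q_0)\le R$.*

*(a) We have $\mathbb E\,\Gamma(\hat\eta)\le V$. If $e$ is an e-statistic, then $\mathbb E\log e(\hat\eta;Z)\le V$.*

*(b) For any level-$\alpha$ test $\phi$, a choice of $e$ depending only on $\phi,\alpha,V$ gives*
$$\mathbb E\,\phi(\hat\eta;Z)\le\bar\beta:=\max\{\beta\in[\alpha,1]:\mathrm{kl}(\beta,\alpha)\le V\}.$$

*(c) For any test $\phi$, valid or not, a choice of $e$ depending only on $\phi,V$ gives*
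$$\mathbb E\,\phi(\hat\eta;Z)\le\mathbb E\,\phi(\hat\eta;Z')+\sqrt{V/2},$$
*where $Z'$ is a holdout sample whose labels are drawn from $\hat\eta$.*

*Proof.* (a) For the analysis, perform one more update on independent data to obtain $q_{T+1}$. By Lemma 1,
$$\sum_{t=0}^T\mathbb E\,\Gamma(q_t)=n\{\mathcal R(q_0)-\mathbb E\,\mathcal R(q_{T+1})\}\le nR.$$
For an e-statistic, Jensen's inequality gives $\mathbb E\log e_0\le0$, so $\mathbb E\log e(q;Z)\le\Gamma(q)$.

(b) We may assume $\bar\beta<1$. Take
$$e=(\bar\beta/\alpha)^{\phi}\{(1-\bar\beta)/(1-\alpha)\}^{1-\phi}.$$
This is an e-statistic by the weighted arithmetic–geometric mean inequality. Its expected logarithm is a strictly increasing affine function of $\mathbb E\phi$, and equals $V$ when $\mathbb E\phi=\bar\beta$. Now apply (a).

(c) Take $e=\exp(\lambda\phi)$. Hoeffding's lemma, applied given the features, yields
$$\Gamma(q)\ge\lambda(\mathbb E_{P^n}\phi-\mathbb E_{P_q^n}\phi)-\lambda^2/8.$$
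Apply (a) with $\lambda=\sqrt{8V}$. $\square$

Taking $R=\log M$ proves the upper bound in Theorem 1. The upper bounds in Theorem 2 follow from
$$\mathrm{kl}(\beta,\alpha)\ge2(\beta-\alpha)^2,\qquad \mathrm{kl}(\beta,\alpha)\ge\beta\log(1/\alpha)-\log2.$$
Part (c) covers tests calibrated by an asymptotic approximation.

The proposition also describes the repair of a good starting classifier. If a separate sample of size $N$ gives $\mathcal R(q_0)\le d/N$, then $V\le n^2d/N^2$. In that case $N\gg n\sqrt d$ suffices.

### 3.2 Exact Optimality

**Proposition 2.** *Let $B\sim\mathrm{Binomial}(n,1/(T+1))$. Then*
$$V^*\ge\frac{n\log M}{T+1},\qquad \beta^*\ge\mathbb E\big(1-M^{-B}/\alpha\big)_+.$$

The first inequality completes Theorem 1. For Theorem 2(b), note that $V^*=\mathbb EB\cdot\log M$. If $\lambda>1$, then $\mathbb EB\to\infty$, so $B/\mathbb EB\to1$ in probability. Hence $M^{-B}/\alpha\to0$ in probability and $\beta^*\to1$.

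We outline the construction. The feature space has $T+1$ equally likely layers, numbered $0,\dots,T$. Each feature vector carries secret shares of the labels. A label in layer $t$ can be reconstructed from $(t+1)(n-1)+1$ shares, and is independent of any smaller number. The evaluator, with $n$ observations, can read layer $0$. The classifier has the $N$ training observations and the point being predicted, so it cannot read layer $T$.

Each observation lacks a small fraction of its shares in layer $t$. The *locations* of these gaps encode all of its shares in later layers. If the classifier beats chance in layer $t$, its accuracy must depend on the gaps of at least $n-1$ observations that the evaluator does not yet hold. The evaluator recovers their later shares from the Fourier coefficients of that accuracy, and can then read layer $t+1$.

This process reaches a layer in which the evaluator knows almost all labels and the classifier does essentially no better than chance. Each holdout point in that layer contributes about $\log M$ to the evidence.

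### 3.3 The Rejection Radius

We now consider the procedure of Chen and Lei (2026). It draws $Y_i'\sim\hat\eta(\cdot\mid X_i)$ and fits a distinguisher $\hat g$ on $n-r$ of the triples $(X_i,Y_i,Y_i')$. On the other $r$ triples it computes
$$W=\frac1{r^2}\sum_{i,j}\mathbf 1\{\hat g(X_i,Y_i)<\hat g(X_j,Y_j')\},$$
with ties broken by independent uniform variables attached to the observations. The cross-fit version averages $W$ over $K=n/r$ folds. The reported radius is
$$\delta_{\min}=(W-\tfrac12-z_{1-\alpha}\hat s)_+,$$
where $\hat s$ is an estimated standard error. Their variance estimates are sample variances of numbers in $[0,2]$, or averages of these, so $0\le\hat s\le\sqrt{2/r}$. We use nothing else about $\hat s$. We allow $\hat g$ to be randomized at each evaluation.

**Theorem 3.** *Let $2\le r\le n/2$, $N\ge1$ and $\alpha\le1/2$. The following hold for both the sample-split and the cross-fit radius.*

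*(a) For every method of fitting the distinguisher, there is a learner such that, under every $P$,*
$$\mathbb E\,\delta_{\min}\le\sqrt{2(V^*+\log2)/r}.$$

*(b) There are a feature space and a method of fitting the distinguisher such that every learner satisfies, under some $P$,*
$$\mathbb E\,\delta_{\min}\ge c\min\big\{1,\sqrt{n\log M/N}\big\}-z_{1-\alpha}\sqrt{2/r},$$
*where $c>0$ is universal.*

For fixed $n/r$ and $\alpha$, the radius that can be forced is thus of order $\sqrt{n\log M/N}$ throughout the range $n\log M\le N\le c'n^2\log M$, for a small constant $c'$. Once $n$ and $N/(n\log M)$ are large, a small radius is attainable whatever the true separation. This is consistent with the validity of $\delta_{\min}$ as a lower confidence bound, but it limits its use for ranking classifiers.

### 3.4 Tolerant Tests

Let $\rho(P,P_q)$ be the largest area under the ROC curve of any distinguisher, minus $1/2$. Chen and Lei test whether $\rho$ lies below a tolerance $\delta$. By Theorem 3 and Markov's inequality, for fixed $\delta$ and $n/r$, their test can be passed at a cost linear in $n$. The next result shows that other tests of this hypothesis retain the quadratic cost.

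**Theorem 4.** *For each $\alpha\in(0,1)$ there are $c_\alpha>0$ and $n_\alpha$ with the following property. For $n\ge n_\alpha$ and $M\ge2$, there are a finite feature space and a level-$\alpha$ test of*
$$H_0:\rho(P,P_{\hat\eta})\le1/16$$
*such that every learner with $N\le c_\alpha n^2\log M$ is rejected with probability at least $1-\alpha$ under some $P$ with uniform features. The test draws one label from $\hat\eta$ per holdout point.*

*For a countably infinite label set, there is a single level-$\alpha$ test with $n_\alpha$ holdout points that rejects every learner, for every finite $N$, with probability at least $1-\alpha$ under some $P$.*

### 3.5 Computation and Undisclosed Tests

The sums in (1) can be replaced by small Monte Carlo averages.

**Proposition 3.** *Suppose a level-$\alpha$ test is a randomized program that reads $q$ only through $q(\cdot\mid x_1),\dots,q(\cdot\mid x_n)$. There is a learner with rejection probability at most $\alpha+\sqrt{2V^*}$ under every $P$. It runs the program at most $2N^2M$ times during training and $2NM$ times per prediction.*

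The evaluator might keep the test secret. This helps little if the test comes from a known list. Moreover, passing need not cost much log loss.

**Proposition 4.** *Let $\phi_1,\phi_2,\dots$ be level-$\alpha$ tests, and let $w_0,w_1,\dots$ be positive weights summing to one. Fix $q_0$, $R>0$ and $N\ge1$. There is one learner such that, whenever $\mathcal R(q_0)\le R$,*
$$\mathbb E\,\phi_k(\hat\eta;Z)\le\alpha+\sqrt{\frac{n^2R+n\log(1/w_k)}{2N}}\quad\text{for all }k\ge1,$$
*and $\mathbb E\,\mathcal R(\hat\eta)\le\mathcal R(q_0)+n^{-1}\log(1/w_0)$.*

## 4 Discussion

What a holdout test can establish depends on the size of the training sample. When $n\ll\sqrt{N/\log M}$, every valid test can be passed under every distribution. To force a rank-sum radius bounded away from zero, the evaluator needs $n$ of order $N/\log M$. The data examples of Chen and Lei use a holdout larger than the training set, so our upper bounds do not call them into question. The concern is with large training sets and small benchmarks.

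Some questions remain. The construction behind Theorem 1 uses an enormous feature space and a test that reads the entire classifier. For tests that only sample labels at the holdout features, Theorem 2(a) gives the optimal order, but we do not know the constant. We also do not know the exact value of $\beta^*$ at a fixed level. Finally, Proposition 4 controls each test on average over training. The optimal cost of producing one realized classifier that passes every test in a large list is not determined here.

## Appendix A: Proofs

### A.1 Exact Optimality

Fix $\epsilon\in(0,1/10)$. Give every cube $\{0,1\}^{\mathcal K}$ the product measure under which each coordinate equals $1$ with probability $1-\epsilon$. Averages over subcubes refer to the conditional measure. The functions
$$\chi_S(u)=\prod_{\kappa\in S}\frac{u(\kappa)-(1-\epsilon)}{\sqrt{\epsilon(1-\epsilon)}},\qquad S\subseteq\mathcal K,$$
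form an orthonormal basis. Write $\widehat G(S)=\mathbb E[G\chi_S]$.

**Lemma 2.** *There is $\zeta\in(0,\epsilon]$, depending only on $\epsilon,n,N$, with the following property. Let $0\le m\le N$ and $G:\{0,1\}^m\to\mathbb R$. Suppose $\mathbb EG>\epsilon$, and $|G(h)|\le\zeta$ whenever $h$ has fewer than $n-1$ ones. Then $|\widehat G(S)|>\zeta$ for some $S$ with $|S|\ge n-1$.*

*Proof.* Let $\|G\|$ be the largest of the numbers $|G(h)|$, for $h$ with fewer than $n-1$ ones, and $|\widehat G(S)|$, for $|S|\ge n-1$. If $\|G\|=0$, then $G$ is a multilinear polynomial of degree less than $n-1$. Were it nonzero, it would be nonzero at the indicator of a minimal monomial with nonzero coefficient, a contradiction.

Thus $\|\cdot\|$ is a norm on a finite-dimensional space. There is therefore $C\ge1$ with $|\mathbb EG|\le C\|G\|$ for all $m\le N$. Take $\zeta=\epsilon/C$. $\square$

*Proof of Proposition 2.* Set
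$$I=\lceil(N+n)^2/\epsilon\rceil,\qquad \pi=\frac{\epsilon\zeta^2}{(N+1)(T+1)},\qquad k_t=(t+1)(n-1)+1.$$
Note that $k_0=n$ and $N+1<k_T\le N+n\le I$. An integer $\ell\ge I$ will be chosen last.

**Step 1: A random distribution.** Identify $\mathcal L$ with $\mathbb Z_M$, and call the elements of $[I]$ *identities*. A secret $\theta\in\mathbb Z_M$ is shared with threshold $k$ as follows. Independently for each $k$-subset of $[I]$, draw $k$ elements of $\mathbb Z_M$ uniformly subject to having sum $\theta$, and give one to each member. The share of an identity consists of all the elements it receives. Any $k$ shares determine $\theta$, and fewer than $k$ are independent of $\theta$.

Let $\mathcal S_t$ be the finite set of possible shares at threshold $k_t$. Put $\mathcal K_T=[\ell]$ and, for $t=T,\dots,0$, define
$$\mathcal U_t=\{0,1\}^{\mathcal K_t},\qquad \mathcal K_{t-1}=\mathcal K_t\times(\mathcal S_t\cup\{\bot\})^{\mathcal U_t}.$$
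Independently for all $0\le t\le T$ and $u\in\mathcal U_t$, draw a uniform secret $\theta_{t,u}$ and shares $(s_{t,u}(v))_{v\in[I]}$ with threshold $k_t$. Define the *keys* of identity $v$ by $\kappa_T(v)=v$ and
$$\kappa_{t-1}(v)=\Big(\kappa_t(v),\ \big(\tilde s_{t,u}(v)\big)_{u\in\mathcal U_t}\Big),\qquad
\tilde s_{t,u}(v)=\begin{cases}s_{t,u}(v)&\text{if }u(\kappa_t(v))=1,\\ \bot&\text{otherwise.}\end{cases}$$
Thus $\kappa_{t-1}(v)$ determines $v$ and all its later keys. The key $\kappa_t(v)$ depends only on the variables in layers greater than $t$. Call the $I(T+1)$ elements $\kappa_t(v)$ of the disjoint union $\mathcal K_0\sqcup\dots\sqcup\mathcal K_T$ *true*, and call the other elements *false*.

Given the secrets and shares, an observation is
$$X=\big(t,u,\kappa_{-1}(v),\mathcal B\big),\qquad Y=\theta_{t,u}.$$
Here $t$ is uniform on $\{0,\dots,T\}$, $u$ is drawn from $\mathcal U_t$, and $v$ is uniform on $[I]$. The *filter* $\mathcal B$ is a set containing every true key, and each false key independently with probability $\pi$. The variables $(t,u)$, $v$ and $\mathcal B$ are independent. This defines a random distribution $P$ on a fixed finite space. It suffices to prove the bounds on average over $P$.

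**Step 2: The e-statistic.** For each holdout index $i$, fix another holdout index $j\ne i$. Write $q_i(\cdot\mid t,u)$ for the classifier $q$ evaluated at $(t,u)$ together with the key and filter of observation $i$.

We define a decoder for index $i$. At stage $t$ it holds $\kappa_{t-1}(v)$ for all $v$ in a set $H_t$ of $k_t$ identities. Initially, $H_0$ consists of the holdout identities. Stage $t$ proceeds as follows.

1. Form the subcube $\mathcal U_t^\circ=\{u:u(\kappa_t(v))=1\text{ for all }v\in H_t\}$. For each $u$ in it, reconstruct $\theta_{t,u}$ from the $k_t$ shares held, and compute
$$c_t(u)=q_i(\theta_{t,u}\mid t,u)-1/M.$$
2. If the average of $c_t$ over $\mathcal U_t^\circ$ is at most $\epsilon$, stop.
3. Otherwise, regard $c_t$ on $\mathcal U_t^\circ$ as a function of the free coordinates. Let $\Lambda_t\subseteq\mathcal K_t$ be the union of all sets of size at most $N$ whose Fourier coefficient exceeds $\zeta$ in absolute value.
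4. Take the first $n-1$ elements of $\Lambda_t\cap\mathcal B_j$ in a fixed order, treat them as keys, and add their identities to form $H_{t+1}$.

The decoder abstains if an instruction cannot be carried out or if it has not stopped by stage $T$. Since $|c_t|\le1$, Parseval's identity gives $|\Lambda_t|\le N/\zeta^2$.

Call $i$ a *hit* if its decoder stops at stage $t_i$ and $u_i\in\mathcal U_{t_i}^\circ$. In that case let $\hat y_i$ be the reconstructed value of $\theta_{t_i,u_i}$, and put
$$f_i=\epsilon+(1-\epsilon)\frac{\mathbf 1\{y_i=\hat y_i\}}{q(\hat y_i\mid x_i)+\epsilon}.$$
Otherwise put $f_i=1$. Let $e=\prod_if_i$.

The decoders do not use the holdout labels. Under any $P_q^n$, the $f_i$ are therefore independent given the features, with conditional means at most one. They lie in $[\epsilon,1/\epsilon]$. Hence $e$ is an e-statistic. It does not depend on the learner or on the realized secrets.

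**Step 3: Labels that the classifier cannot predict.** Fix a learner and an index $i$, and take $q=\hat\eta$. Define $c_t$ on all of $\mathcal U_t$ using the true secrets. Let $L$ consist of the training identities and the identity of observation $i$. For $h\in\{0,1\}^I$, let $F_t(h)$ be the average of $c_t$ over
$$\{u:u(\kappa_t(v))=h_v\text{ for all }v\in[I]\}.$$
We claim that if $\ell$ is large enough, independently of the learner, then with probability at least $1-\epsilon$,
$$|F_t(h)|\le\zeta\quad\text{for all }t,h\text{ with }\sum_{v\in L}h_v<k_t.\tag{2}$$

First consider a modified experiment. Replace the training labels by independent uniform labels. Replace the $N$ training filters and $\mathcal B_i$ by independent sets that contain each key, true or false, independently with probability $\pi$.

Fix $t$ and $h$. Condition on all the independent draws other than the secrets and shares in layer $t$. This fixes $L$ and the keys $\kappa_t(v)$. The function $q_i$ now depends on layer $t$ only through the shares $s_{t,u}(v)$ with $v\in L$ and $u(\kappa_t(v))=1$. Condition on these as well.

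If $\sum_{v\in L}h_v<k_t$, fewer than $k_t$ shares have been exposed for each $u$ in the subcube defining $F_t(h)$. Those secrets remain independent and uniform. So the corresponding $c_t(u)$ are independent, centered and bounded by one. Each has weight at most $(1-\epsilon)^{\ell-I}$ in the average. By Chebyshev's inequality and a union bound, (2) fails in the modified experiment with probability at most
$$(T+1)\,2^I\,\zeta^{-2}(1-\epsilon)^{\ell-I}.$$

An actual filter has the law of a modified filter conditioned to contain the $I(T+1)$ true keys. The law of the actual experiment therefore has density at most $M^N\pi^{-I(T+1)(N+1)}$ with respect to the modified one. This factor does not depend on $\ell$, which proves the claim.

**Step 4: The decoder succeeds.** With probability at least $1-\epsilon$, all $N+n$ sampled identities are distinct. Suppose this and (2) hold. Consider an *ideal* decoder that uses the set of true keys in place of $\mathcal B_j$.

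Suppose it reaches stage $t$ and does not stop. Then $t<T$: since $|L|<k_T$, (2) bounds $F_T(h)$ for every $h$, which forces a stop at stage $T$.

The set $H_t$ contains $n-1$ holdout identities outside $L$, so
$$|H_t\cap L|\le k_t-(n-1).$$
Also $|L\setminus H_t|\le N$. Let $G$ be the conditional expectation of $c_t$ on $\mathcal U_t^\circ$ given the coordinates $\kappa_t(v)$, $v\in L\setminus H_t$. Then $\mathbb EG>\epsilon$. At an argument with fewer than $n-1$ ones, $G$ is an average of values $F_t(h)$ covered by (2), so its absolute value is at most $\zeta$.

By Lemma 2, some set of at least $n-1$ of these coordinates has Fourier coefficient exceeding $\zeta$ in absolute value. This is also a Fourier coefficient of $c_t$ on $\mathcal U_t^\circ$. Hence $\Lambda_t$ contains at least $n-1$ new true keys, and the decoder reaches stage $t+1$. By induction, the ideal decoder stops at some stage with correctly reconstructed secrets.

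The ideal run does not use $\mathcal B_j$, and its lists have at most $(T+1)N/\zeta^2$ elements in total. The probability that $\mathcal B_j$ contains a false element of these lists is at most $\epsilon$, by the choice of $\pi$. If it contains none, the actual and ideal runs coincide.

We conclude that, on an event $\mathcal G_i$ of probability at least $1-3\epsilon$, the actual decoder stops with correct secrets.

**Step 5: The evidence.** Condition on everything except $(t_i,u_i,Y_i)_{i=1}^n$. This fixes all decoder runs and the events $\mathcal G_i$, and leaves the pairs $(t_i,u_i)$ independent. On $\mathcal G_i$, index $i$ is a hit with probability at least
$$p_\epsilon=(1-\epsilon)^{N+n}/(T+1).$$
On a hit, $Y_i=\hat y_i$, and the stopping condition gives
$$\mathbb E[1/f_i\mid\text{hit}]\le\frac{1/M+2\epsilon}{1-\epsilon}=:\frac1{M_\epsilon}<1.$$
By Jensen's inequality, and since $f_i\ge\epsilon$ always,
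$$\mathbb E\log e\ge n\{(1-3\epsilon)\,p_\epsilon\log M_\epsilon+3\epsilon\log\epsilon\}.$$
Letting $\epsilon\to0$ proves the bound on $V^*$.

The test $\mathbf 1\{e\ge1/\alpha\}$ has level $\alpha$. On $\bigcap_i\mathcal G_i$, given a set of $b$ hits, independence gives $\mathbb E[1/e]\le M_\epsilon^{-b}$. By Markov's inequality, the test rejects with conditional probability at least $(1-M_\epsilon^{-b}/\alpha)_+$. This is nondecreasing in $b$, and the number of hits stochastically dominates $\mathrm{Binomial}(n,p_\epsilon)$. Since $\mathbb P(\bigcap_i\mathcal G_i)\ge1-3n\epsilon$, letting $\epsilon\to0$ proves the bound on $\beta^*$. $\square$

### A.2 Gaussian Features

Let $D=\lfloor\log_2M\rfloor$. Identify $2^D$ of the labels with $\{\pm1\}^D$, and treat any other label as $(1,\dots,1)$ in the formulas below. Let $X=(X^1,\dots,X^D)$ have independent $\mathcal N(0,I_d)$ components. Set $Y^k=\operatorname{sign}\langle\theta_k,X^k\rangle$, where the $\theta_k$ are independent and uniform on $\{\pm d^{-1/2}\}^d$.

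From $m$ holdout observations, form
$$w_k=\frac1{\sqrt{md}}\sum_{i=1}^mY_i^kX_i^k,\qquad s_w(x,y)=\frac1{\sqrt D}\sum_{k=1}^Dy^k\langle w_k,x^k\rangle.$$
Let $\hat g(x,y)=\mathbf 1\{\xi>s_w(x,y)\}$, with a new $\xi\sim\mathcal N(0,1)$ at each evaluation. For a new observation $(X,Y)$ and $Y'\sim\hat\eta(\cdot\mid X)$, the conditional mean of $\hat g(X,Y')-\hat g(X,Y)$ is
$$\mu(w)=\mathbb E\big[\Phi(s_w(X,Y))-\Phi(s_w(X,Y'))\ \big|\ w,\theta,\hat\eta\big].$$

**Lemma 3.** *Let $d\ge\max\{9N,576mD\}$ and $\gamma=\sqrt{mD/d}$. For every learner, $\mathbb E\mu\ge\gamma/700$ and $\mathbb E\mu^2\le4\gamma^2$.*

*Proof.* Decompose each $w_k$ into its parts parallel and orthogonal to $\theta_k$. Given $\theta$ and $\hat\eta$, the $w_k^\perp$ are independent $\mathcal N(0,(I_d-\theta_k\theta_k^\top)/d)$ vectors, independent of $w^\parallel$. Moreover,
$$w_k^\parallel=\sqrt D\,a_k\theta_k,\qquad a_k=\frac1{\sqrt{mdD}}\sum_{i=1}^m|\langle\theta_k,X_i^k\rangle|.$$
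The $a_k$ are independent of $(\theta,\hat\eta,X,Y')$. They satisfy $\mathbb Ea_k=\sqrt{2/\pi}\,\gamma/D$ and $\|a_k\|_2\le\gamma/D$.

*Second moment.* For a fixed $w$ and any label variable $\tilde Y$, we have $\mathbb E|s_w(X,\tilde Y)|\le D^{-1/2}\sum_k\|w_k\|\le\|w\|$. Since $\Phi'\le1/2$, the function $\mu$ is $1$-Lipschitz. It is also odd. The Gaussian Poincaré inequality therefore gives $\mathbb E\mu(w^\perp)^2\le1/d\le\gamma^2$. Together with $\mathbb E\|w^\parallel\|^2\le\gamma^2$, this gives $\|\mu\|_2\le2\gamma$.

*First moment.* Put $\tau_k=\langle\theta_k,X^k\rangle$ and $b_k=\mathbb E[Y'^kX^k\mid\hat\eta]$. Then $\|b_k\|\le1$. Condition on the training features and the learner's randomness, which are independent of $\theta$. As the training labels vary, $(b_1,\dots,b_D)$ takes at most $2^{ND}$ values. For each fixed value, $D^{-1}\sum_k\langle\theta_k,b_k\rangle$ is centered and sub-Gaussian with variance proxy $1/(Dd)$. The maximal inequality gives
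$$\frac1D\sum_k\mathbb E[Y'^k\tau_k]\le\sqrt{2N\log2/d}\le0.4.$$

Let $S=\sum_ka_k|\tau_k|$ and $S'=\sum_ka_kY'^k\tau_k$. Then $|S'|\le S$, $\|S\|_2\le\gamma$, and
$$\mathbb E(S-S')\ge\sqrt{2/\pi}\,\big(\sqrt{2/\pi}-0.4\big)\gamma\ge0.3\gamma.$$
Put $\nu^2=1+(Dd)^{-1}\sum_k\|X^k-\tau_k\theta_k\|^2$, so that $\nu\ge1$ and $\mathbb E\nu^2\le2$. Integrating out $w^\perp$ gives
$$\mathbb E\mu=\mathbb E[\Phi(S/\nu)-\Phi(S'/\nu)].$$
The integrand is nonnegative. On $\mathcal E=\{S\le1,\ \nu\le24\}$ it is at least $(S-S')\Phi'(1)/24$. Since $\gamma\le1/24$, we have $\mathbb P(\mathcal E^c)\le3/576$. By Cauchy–Schwarz,
$$\mathbb E[(S-S')\mathbf 1_{\mathcal E^c}]\le2\gamma\sqrt3/24\le0.15\gamma.$$
Hence $\mathbb E\mu\ge0.15\gamma\,\Phi'(1)/24\ge\gamma/700$. $\square$

*Proof of the lower bound in Theorem 2(a).* Take $m=\lfloor n/2\rfloor$, $r=n-m$ and $d=\max\{9N,\,7000^2mrD\}$. For each of the last $r$ holdout points, draw a sign $\sigma_j\in\{\pm1\}$ with conditional mean $\hat g(X_j,Y_j')-\hat g(X_j,Y_j)$. With $h=r^{-1/2}$, reject with probability
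$$\alpha+\alpha(1-\alpha)\sin\Big(h\sum_j\sigma_j\Big).$$
Under the null, for any $P_X$, the signs are independent and symmetric. So the test has level $\alpha$.

In the Gaussian model, the signs are conditionally independent with mean $\mu$. The conditional mean of the sine is
$$f(\mu)=\operatorname{Im}\,(\cos h+\mathrm i\mu\sin h)^r.$$
We have $f(0)=0$ and $|f''|\le r$ on $[-1,1]$. Also $f'(0)=r\sin h\cos^{r-1}h\ge0.4\sqrt r$, because $\sin h\ge0.8h$ and $\cos^{r-1}h\ge(1-1/(2r))^{r-1}\ge1/2$.

Put $x=\sqrt r\,\gamma=\min\{1/7000,\sqrt{mrD/(9N)}\}$. Taylor's theorem and Lemma 3 give
$$\mathbb Ef(\mu)\ge x/1750-2x^2\ge x/3500.$$
The result follows because $mr\ge n^2/8$ and $D\ge(\log M)/2$. $\square$

### A.3 The Rejection Radius

*Proof of Theorem 3.* (a) Work under $P_q$ and condition on the data used to fit the distinguisher for one fold. By exchangeability, every term of $W$ has mean $1/2$, including those with $i=j$. Changing one of the $r$ independent triples, together with its auxiliary randomness, changes $W$ by at most $2/r$. The bounded differences inequality gives
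$$\mathbb E_{P_q^n}\exp\{\lambda(W-\tfrac12)\}\le\exp\{\lambda^2/(2r)\},\qquad\lambda>0.$$
By convexity, the same bound holds for the average over folds.

Let $e(q;z)$ be the mean of $\exp\{\lambda(W-\frac12)_+\}$ over the procedure's own randomness. Its null expectation is at most $2\exp\{\lambda^2/(2r)\}$. By Jensen's inequality,
$$\Gamma(q)\ge\lambda\,\mathbb E_{P^n}(W-\tfrac12)_+-\log2-\lambda^2/(2r).$$
Apply Proposition 1(a) with uniform $q_0$ and $\lambda=\sqrt{2r(V^*+\log2)}$, and use $\delta_{\min}\le(W-\frac12)_+$.

(b) Use the distinguisher of Appendix A.2 with $m=n-r\ge n/2$ and $d=\max\{9N,576mD\}$. It takes values in $\{0,1\}$. After averaging over tie-breaking, term $(i,j)$ of $W$ equals
$$\tfrac12+\tfrac12\{\hat g(X_j,Y_j')-\hat g(X_i,Y_i)\}.$$
Thus $\mathbb EW-\frac12=\mathbb E\mu/2\ge\gamma/1400$ on every fold. Finally, use $\delta_{\min}\ge W-\frac12-z_{1-\alpha}\sqrt{2/r}$. $\square$

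### A.4 Tolerant Tests

*Proof of Theorem 4.* Let $D=\lfloor\log_2M\rfloor$. Identify $2^D$ labels with $\mathbb F_2^D$, and treat any other label as $0$. Set
$$\epsilon=\frac{\alpha}{2\cdot72\cdot256},\qquad G=\lfloor\epsilon^2n^2\rfloor,$$
and take $n_\alpha$ large enough that $G\ge512/\alpha$. Features are pairs $(g,u)\in[G]\times(\mathbb F_2^D\setminus\{0\})$.

For observations $z=(g,u,y)$ and $\tilde z=(\tilde g,\tilde u,\tilde y)$, let $a(z,\tilde z)=\mathbf 1\{u^\top\tilde y=\tilde u^\top y\}$. Write $Z_i=(X_i,Y_i)$ and $Z_i'=(X_i,Y_i')$, with $Y_i'$ drawn from the classifier. Define
$$h_{ij}=2+G\,\mathbf 1\{g_i=g_j\}\Big[a(Z_i,Z_j)-\tfrac12a(Z_i,Z_j')-\tfrac12a(Z_i',Z_j)-2\Big].$$
Let $U$ be the average of $h_{ij}$ over $i<j$, and reject when $U\ge3/8$.

**Variance.** Fix any $P$ and $q$. Put $b_g=G\,\mathbb P(g_1=g)$ and $v=G^{-1}\sum_g(b_g-1)^2$. Then $G^{-1}\sum_gb_g^2=1+v$ and $\max_gb_g\le\sqrt{G(1+v)}$. Since $|h_{ij}-2|\le3G\,\mathbf 1\{g_i=g_j\}$, the variance formula for U-statistics gives
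$$\operatorname{Var}U\le\frac{36}{nG}\sum_gb_g^3+\frac{36G(1+v)}{n^2}\le72\epsilon(1+v)^2.\tag{3}$$

**Level.** Let $\tau_g$ be the mean total variation distance between $\eta(\cdot\mid X)$ and $q(\cdot\mid X)$ within group $g$. Then $\tau=G^{-1}\sum_gb_g\tau_g$ is the total variation distance between $P$ and $P_q$. The best two-valued distinguisher has area $1/2+\tau/2$ under its ROC curve. Under the null we therefore have $\tau\le2\rho\le1/8$.

Using $b_g^2\tau_g\le2b_g\tau_g+(b_g-1)^2$, we obtain
$$\mathbb EU\le\frac1G\sum_gb_g^2\tau_g-2v\le2\tau-v\le\tfrac14-v.$$
By (3) and Chebyshev's inequality, the rejection probability is at most $72\cdot64\epsilon\le\alpha$.

**Power.** Let the features be uniform, so $v=0$. Let $Y=\Theta_gu$, where the $\Theta_g$ are independent uniform symmetric $D\times D$ matrices over $\mathbb F_2$. Two real observations in the same group always have $a=1$. Hence
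$$\mathbb E[U\mid\Theta,\hat\eta]=1-\frac1G\sum_ga_g,$$
where $a_g$ is the conditional mean of $a(Z_1,Z_2')$ given $\Theta$, $\hat\eta$ and $g_1=g_2=g$.

Condition on the training data and the learner's randomness. The $\Theta_g$, and hence the $a_g$, remain independent. Let $S_g$ be the span of the training vectors $u$ in group $g$. If $u_1,u_2\notin S_g$, there is $f\in\mathbb F_2^D$ orthogonal to $S_g$ with $f^\top u_1=f^\top u_2=1$. Adding $ff^\top$ to $\Theta_g$ preserves the training data and flips $u_2^\top\Theta_gu_1$. This bit is therefore uniform, and agreement has probability $1/2$.

By convexity,
$$\mathbb P(u_1\in S_g)=\frac{2^{\dim S_g}-1}{2^D-1}\le\frac{\dim S_g}{D}.$$
So the conditional mean of $a_g$ is at most $1/2+\dim S_g/D$.

Suppose $N\le GD/32$. Since $\sum_g\dim S_g\le N$, the average of the $a_g$ has conditional mean at most $17/32$ and variance at most $1/(4G)$. With probability at least $1-256/G$, we then have $\mathbb E[U\mid\Theta,\hat\eta]\ge7/16$. By (3), the test fails to reject with probability at most
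$$256/G+72\cdot256\epsilon\le\alpha.$$
As $GD/32\ge c_\alpha n^2\log M$ for a suitable $c_\alpha>0$, this proves the first assertion.

For countably many labels, let $u$ and $y$ range over the finitely supported binary sequences. The test and the proof of its level do not involve $D$. Given $N$, apply the power calculation on the first $D\ge32N/G$ coordinates. $\square$

### A.5 Computation and Undisclosed Tests

*Proof of Proposition 3.* We may assume $\lambda:=\sqrt{2V^*}\le1$. Let $\varphi\in\{0,1\}$ be the output of the program, and let $e$ be the mean of $\exp(\lambda\varphi)$ over its random seed. By Jensen's inequality and Hoeffding's lemma,
$$\Gamma(q)\ge\lambda(\mathbb E_{P^n}\phi-\alpha)-\lambda^2/8.$$

Run Algorithm 1 from the uniform classifier with the following change. In each update, draw $n$ independent copies of the seed and of the synthetic labels in positions greater than $J$. Store them with the block and the vectors $q(\cdot\mid X_i)$. Let $\tilde e(x,y)$ be the average of $\exp(\lambda\varphi)$ over these copies, with $(x,y)$ in position $J$. Set $q^+(y\mid x)\propto q(y\mid x)\tilde e(x,y)$.

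The normalizing constant is unbiased for the denominator in (1), so its expected logarithm is at most $\log e_{J-1}$. The variable $\tilde e(x,y)\ge1$ is unbiased for $e_J$, with variance at most $(\exp\lambda-1)^2/(4n)\le3\lambda^2/(4n)$. Taylor's theorem gives $\mathbb E\log\tilde e\ge\log e_J-3\lambda^2/(8n)$. The proof of Lemma 1 now yields
$$\mathbb E\,\mathcal R(q^+)\le\mathcal R(q)-\{\Gamma(q)-3\lambda^2/8\}/n.$$
Summing as in Proposition 1 gives $\lambda(\mathbb E\phi-\alpha)-\lambda^2/2\le V^*$, which is the stated bound.

Given $q(\cdot\mid x)$, computing $q^+(\cdot\mid x)$ takes $nM$ runs. A prediction therefore takes at most $TnM\le2NM$ runs. Training requires at most $N$ predictions. $\square$

*Proof of Proposition 4.* For $k\ge1$, put
$$V_k=\frac{n^2R+n\log(1/w_k)}N,\qquad\lambda_k=\min\{4,\sqrt{8V_k}\},\qquad e^{(k)}=\exp\{\lambda_k(\phi_k-\alpha)-\lambda_k^2/8\}.$$
Let $e^{(0)}=1$. These are e-statistics by Hoeffding's lemma, with common upper and positive lower bounds.

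Use $T'=\lfloor N/n\rfloor$ blocks $Z^0,\dots,Z^{T'-1}$ of size $n$, and one further independent block for the analysis. At step $t$, form the e-statistic
$$\bar e^{\,t}=\sum_kp_{t,k}\,e^{(k)},\qquad p_{t,k}\propto w_k\prod_{s<t}e^{(k)}(q_s;Z^s).$$
Obtain $q_{t+1}$ by applying (1) with $\bar e^{\,t}$ and the observations of $Z^t$ outside position $J$. Output a uniform choice among $q_0,\dots,q_{T'}$.

For every $k$ and $m$,
$$\prod_{t<m}\bar e^{\,t}(q_t;Z^t)=\sum_{k'}w_{k'}\prod_{t<m}e^{(k')}(q_t;Z^t)\ \ge\ w_k\prod_{t<m}e^{(k)}(q_t;Z^t).$$
Take logarithms and apply Lemma 1 conditionally on the past at each step. This gives
$$\log w_k+\sum_{t<m}\mathbb E\log e^{(k)}(q_t;Z^t)\le n\{\mathcal R(q_0)-\mathbb E\,\mathcal R(q_m)\}.$$
The case $k=0$ gives the bound on log loss. For $k\ge1$, take $m=T'+1\ge N/n$ to obtain
$$\lambda_k\{\mathbb E\,\phi_k(\hat\eta;Z)-\alpha\}-\lambda_k^2/8\le V_k.$$
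If $V_k\le2$, this gives $\mathbb E\phi_k\le\alpha+\sqrt{V_k/2}$. If $V_k>2$, that bound is trivial. $\square$
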